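# Limits of Dimension Characterizations for Distribution-Free Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the number of statistical queries needed to learn a class under all distributions, with unrestricted computation, is determined by a dimension. A fractional general dimension determines it up to a polynomial and a factor $\log|C|$. We refute three natural ways of doing better. First, for every $\delta>0$, a factor $\log^{1-\delta}|C|$ is necessary, even for explicit classes of constant Littlestone dimension and representation dimension $O(\log\log|C|)$. Second, there are (nonexplicit) classes of boolean functions on $n$ variables that are learnable with $O(n)$ queries of constant tolerance, although every embedding into halfspaces needs dimension $2^{(1-\delta)n}$. This holds even for randomized embeddings that only preserve an advantage of $2^{-\delta n/4}$. Third, no parameter whose values are witnessed by boundedly many concepts or points characterizes the learning complexity, even up to arbitrary functions. Constants may depend on $\delta$.

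## 1 Introduction

For a fixed distribution, the complexity of learning from statistical queries [18] is well understood. Weak learning is governed by the SQ-dimension [5]. Köbler and Lindner [19], extending the general dimension of [2], characterized approximate learning up to a factor $\log|C|$. When the distribution is arbitrary and unknown, the SQ-dimension no longer suffices. Feldman [10] showed this and gave a characterization that again loses a logarithmic factor.

One would like a description of distribution-free learnability that does not refer to the size of the class. We examine three candidates. Throughout, we count queries and place no restriction on computation.

The first candidate is the general dimension itself. Thresholds on a line show that the logarithmic factor cannot simply be deleted. Their difficulty, however, is explained by the Littlestone dimension [20], and also by the representation dimension [4], which characterizes pure private learning. We show that neither parameter can replace $\log|C|$. For hyperplanes over $\mathbb F_2[t]$, the general dimension and the Littlestone dimension are constant, while the learning complexity is exponential in the representation dimension (Theorem 2).

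The second candidate is the dimension of an embedding into halfspaces, which are learnable from statistical queries [7]. Feldman, Kamath and Srebro [11] asked whether every learnable class has such an embedding of small dimension. Patel [22] answered this negatively with a class of quasipolynomial dimension. We obtain a separation that is essentially as large as possible: $\Theta(n)$ queries of constant tolerance against dimension $2^{(1-\delta)n}$ (Theorem 3). It also holds for randomized approximate embeddings in the sense of [17]. Moreover, no other family with short descriptions can take the place of the halfspaces.

The third candidate is a parameter with bounded witnesses, such as a shattered set or a family of nearly orthogonal concepts. We exhibit classes of unbounded learning complexity all of whose small parts are learnable with an absolute constant number of queries (Theorem 4).

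The characterization in Section 3 is a symmetric form of Feldman's, and we include its proof because all three results use it. Earlier ideas from communication complexity and incidence geometry are credited where they enter.

## 2 Distribution-Free Learning with Statistical Queries

A concept class $C$ is a set of functions $f:X\to\{0,1\}$ on a finite domain. We regard it as a matrix with rows $C$ and columns $X$. To avoid trivial cases, we assume in Section 3 that $|C|,|X|\ge2$. The *dual class* $C^{T}$ is the transposed matrix. A *rectangle* is a set $F\times A\subseteq C\times X$, and it is *monochromatic* if the matrix is constant on it.

The teacher holds a target $f\in C$ and a distribution $D$ on $X$. A query is a function $\chi:X\times\{0,1\}\to[0,1]$. A valid answer is any number within the tolerance $\tau$ of $\mathrm E_D[\chi(x,f(x))]$. The error of a hypothesis $h$ is $\Pr_D[h\ne f]$.

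The *learning complexity* $\mathrm{LC}(C,\tau,\varepsilon)$ is the least number of queries with which a randomized algorithm achieves error at most $\varepsilon$ with probability at least $2/3$, for all $f$, all $D$ and all valid answers. We let $\mathrm{SQ}(C)$ be the least integer $q\ge5$ with $\mathrm{LC}(C,1/q,1/4)\le q$.

The *Littlestone dimension* $\mathrm{Ldim}(C)$ is the optimal mistake bound for online learning of $C$. The *representation dimension* $\mathrm{Rdim}(C)$ is the least $s$ for which there is a random set of at most $2^s$ hypotheses with the following property: for each $f$ and $D$, with probability at least $3/4$ the set contains a hypothesis of error at most $1/4$.

To compare classes we use a very permissive reducibility.

**Definition 1.** *A class $C$ on $X$ reduces with advantage $\eta$ to a class $U$ on a possibly infinite domain $Y$ if there is a random map $\phi:X\to Y$ such that, for all $f\in C$ and all $D$,*
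$$\mathrm E_\phi\Big[\min_{h\in U}\Pr_{x\sim D}[h(\phi(x))\ne f(x)]\Big]\le \frac12-\eta .$$

The usual *dimension complexity* of $C$ concerns the special case where $U$ consists of the halfspaces in $\mathbb R^s$, the map $\phi$ is deterministic, and $\eta=1/2$.

## 3 General Dimension for Distribution-Free Learning

Every distribution $\mu$ on $X$ gives an answering scheme: answer as if the examples were drawn from $\mu$ and labelled at random. The following quantity measures how well such a scheme can imitate the concepts in $C$.

**Definition 2.** *The fractional general dimension $\mathrm G(C)$ is given by*
$$\frac1{\mathrm G(C)}=\min_{\nu,\mu,P_0,P_1}\ \max_{R,\ b\in\{0,1\}}\big|P_b(R)-(\nu\times\mu)(R)\big| .$$
*Here $\nu$ and $\mu$ are distributions on $C$ and $X$, $P_b$ is a distribution on $\{(f,x)\mid f(x)=b\}$, and $R$ is a rectangle.*

**Proposition 1.**

1. *$\mathrm G(C)=\mathrm G(C^T)$.*
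2. *If every product distribution gives measure at least $\rho$ to some monochromatic rectangle, then $\mathrm G(C)\le1/\rho$.*
3. *The VC dimension of $C$ is $O(\mathrm G(C)^2)$.*

*Proof.* The definition is symmetric, which gives the first claim. A monochromatic rectangle has measure zero under $P_0$ or $P_1$, which gives the second.

If $C$ shatters $N=2^j\ge4$ points, then it contains the $N\times N$ matrix of inner products modulo 2. Take $\nu,\mu,P_0,P_1$ uniform on its rows, columns, zeros and ones. Its sign matrix has spectral norm $\sqrt N$, so all differences in Definition 2 are $O(N^{-1/2})$. □

**Lemma 1.** *If $\varepsilon+\tau<1/2$ and $q=\mathrm{LC}(C,\tau,\varepsilon)$, then $\mathrm G(C)\le 9(q+1)/\tau$.*

*Proof.* Let $\nu,\mu,P_0,P_1$ attain the minimum $\gamma=1/\mathrm G(C)$, and let $\nu_b$ be the marginal of $P_b$ on $C$. Splitting the sum according to sign shows that, for every $A\subseteq X$,
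$$\sum_f|P_b(\{f\}\times A)-\nu(f)\mu(A)|\le2\gamma. \tag{1}$$
Let $C'$ consist of the concepts with $\nu_0(f),\nu_1(f)>0$. Then $\nu(C\setminus C')\le2\gamma$. For $f\in C'$ put $D_{f,b}=P_b(\cdot\mid f)$ and $D_f=(D_{f,0}+D_{f,1})/2$. Applying (1) to $A$ and to $X$ gives
$$\sum_{f\in C'}\nu(f)\,|D_{f,b}(A)-\mu(A)|\le4\gamma .$$
By convexity the same holds for $[0,1]$-valued functions in place of sets. Hence, for any query $\chi$, the answer $\frac12\mathrm E_\mu[\chi(x,0)+\chi(x,1)]$ is invalid for $(f,D_f)$ only on a subset of $C'$ of measure at most $4\gamma/\tau$.

Fix the coins of the algorithm and give it these answers. Treat the error of its hypothesis as one more query, for which the scheme answers $1/2$. Whenever all $q+1$ answers are valid, the error exceeds $\varepsilon$.

Now consider the teacher who follows the scheme when this is valid and otherwise answers exactly. Averaging over $f$ and the coins gives $2\gamma+4\gamma(q+1)/\tau\ge2/3$, and the lemma follows. □

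The next lemma uses multiplicative weights as in [10].

**Lemma 2.** *Let $\gamma=1/\mathrm G(C)$, let $f\in C$, and let $D_b$ be a distribution on $f^{-1}(b)$ for $b=0,1$. There is a randomized procedure that finds a set $A$ with $|D_1(A)-D_0(A)|\ge\gamma/32$. It uses only estimates of probabilities under $D_0$ and $D_1$ to within $\gamma/64$, and their expected number is $O(\gamma^{-3}\log|X|)$.*

*Proof.* Fix a distribution $\mu$ on $X$. A finitely supported distribution on triples $(f,D_0,D_1)$ induces distributions $\nu,P_0,P_1$ as in Definition 2. So there is a set $A$ for which
$$S(A)=|D_0(A)-\mu(A)|+|D_1(A)-\mu(A)|$$
has expectation at least $\gamma$. By the minimax theorem, there is a distribution on sets $A$, depending only on $C$ and $\mu$, with $\mathrm E_A[S(A)]\ge\gamma$ for every triple. Since $S\le2$, we have $S(A)\ge\gamma/2$ with probability at least $\gamma/4$.

Start with the uniform $\mu$. Repeatedly draw $A$ from the distribution belonging to the current $\mu$, and obtain estimates $p_b$ of $D_b(A)$.

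- If $|p_1-p_0|\ge\gamma/16$, return $A$. It has the required property.
- Otherwise, if $|p_1-\mu(A)|\ge\gamma/8$, multiply $\mu$ by $e^{\sigma}$ on $A$ and normalize. Here $\sigma=\pm2\gamma/5$ has the sign of $p_1-\mu(A)$.

One of these cases occurs whenever $S(A)\ge\gamma/2$. In the second case $|D_1(A)-\mu(A)|\ge\gamma/10$. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(D_1\|\mu)$ then decreases by at least
$$\sigma(D_1(A)-\mu(A))-\sigma^2/8\ge\gamma^2/50 .$$
It is nonnegative and initially at most $\ln|X|$, so there are $O(\gamma^{-2}\log|X|)$ updates. □

We pass to small error by descent on the square loss, as in [9].

**Lemma 3.** *For $\gamma=1/\mathrm G(C)$, $0<\varepsilon<1/2$ and $\tau=\gamma\varepsilon/10^5$, we have $\mathrm{LC}(C,\tau,\varepsilon)=O(\gamma^{-5}\varepsilon^{-2}\log|X|)$.*

*Proof.* We maintain $g:X\to[0,1]$, initially $g=1/2$. In each phase we estimate
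$$w_1=\mathrm E_D[f(1-g)]\quad\text{and}\quad w_0=\mathrm E_D[(1-f)g].$$
If the estimates sum to at most $\varepsilon/4$, we round $g$ and stop. The error is then at most $2(w_0+w_1)\le\varepsilon$.

Otherwise $w_0+w_1\ge\varepsilon/5$. Put $\kappa=\gamma\varepsilon/2000$. We find a set $A$ with $|\mathrm E_D[(f-g)1_A]|\ge\kappa$ as follows.

- If the two estimates differ by at least $\gamma\varepsilon/1000$, take $A=X$.
- If not, then $|w_1-w_0|\le\gamma\varepsilon/900$ and $w_0,w_1\ge\varepsilon/11$. Let $D_1=f(1-g)D/w_1$ and $D_0=(1-f)gD/w_0$. Their probabilities are quotients of query values and can be estimated to within $2\tau/(w_b-\tau)\le\gamma/64$. The set $A$ of Lemma 2 satisfies
$$|\mathrm E_D[(f-g)1_A]|=|w_1D_1(A)-w_0D_0(A)|\ge\frac{\gamma\varepsilon}{352}-\frac{\gamma\varepsilon}{900}\ge\kappa .$$

One more query reveals the sign of $\mathrm E_D[(f-g)1_A]$. We add $\pm\kappa1_A$ to $g$ accordingly and truncate to $[0,1]$. This decreases $\mathrm E_D[(f-g)^2]$ by at least $\kappa^2$, so there are $O(\kappa^{-2})$ phases. Finally, we abort if the number of queries exceeds three times the resulting bound on its expectation. □

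**Theorem 1.** *For every class $C$,*
$$\Omega\big(\mathrm G(C)^{1/2}\big)\le\mathrm{SQ}(C)\le O\big(\mathrm G(C)^7\log\min(|C|,|X|)\big).$$

*Proof.* Lemmas 1 and 3 give the lower bound and the upper bound $O(\mathrm G(C)^5\log|X|)$. The learner may identify points with equal columns. By Proposition 1 and Sauer's lemma, we then have $\log|X|=O(\mathrm G(C)^2\log|C|)$. □

**Corollary 1.** *$\mathrm{SQ}(C^T)\le \mathrm{SQ}(C)^{O(1)}\log\min(|C|,|X|)$.*

## 4 The Learning Complexity of Hyperplanes

In this section we show that the logarithmic factor in Theorem 1 is nearly optimal, even when the Littlestone and representation dimensions are small. Let $\mathbb K=\mathbb F_2(t)$, and let $R_j$ be the space of polynomials in $\mathbb F_2[t]$ of degree less than $j$.

We begin with the rectangles needed for Proposition 1. The proof is a $t$-adic version of Forster's scaling [12]. Related bounds over valued fields were obtained by model theory in [3].

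**Lemma 4.** *Let $(u_x)_{x\in X}$ and $(v_f)_{f\in C}$ be finite families in $\mathbb K^r$ with all $u_x\ne0$, and let $\mu,\nu$ be distributions on $X,C$. There are sets $A,F$ with $\mu(A)\ge1/(2r)$ and $\nu(F)\ge2^{-r}$ such that $\langle u_x,v_f\rangle$ vanishes everywhere or nowhere on $F\times A$.*

*Proof.* Regard $\mu$ as a distribution on vectors. Choose a nonzero subspace $W$ maximizing $\mu(W)/\dim W$, and put $w=\dim W$. Then $\mu(W)\ge w/r$. The conditional distribution $\mu'$ on $W$ satisfies $w\mu'(W')\le\dim W'$ for all subspaces $W'\subseteq W$.

Edmonds' theorem [8] states that nonnegative weights on a matroid form a convex combination of bases if each set weighs at most its rank, with equality for the ground set. Thus $\mu'$ is a mixture of uniform distributions on bases of $W$.

Let $\mathrm{ord}$ denote the order of vanishing at $t=0$. For a basis $e$ of $W$ and $0\ne u\in W$, let $\mathrm{ord}_e(u)$ be the least order of a coordinate of $u$. Dividing the coordinates by $t^{\mathrm{ord}_e(u)}$ and setting $t=0$ gives the *reduction* $\bar u\in\mathbb F_2^w\setminus\{0\}$. With determinants taken in a fixed basis, define
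$$\Psi(e)=w\,\mathrm E_{\mu'}[\mathrm{ord}_e(u)]+\mathrm{ord}\det(e).$$
Every basis $u_1,\dots,u_w$ satisfies
$$\sum_i\mathrm{ord}_e(u_i)+\mathrm{ord}\det(e)\le\mathrm{ord}\det(u_1,\dots,u_w).$$
Averaging over the mixture shows that $\Psi$ is bounded above. Choose $e$ with $\Psi(e)\ge\sup\Psi-1/2$.

Let $\ell\in\mathbb F_2^w$ be nonzero and let $p=\Pr_{\mu'}[\langle\bar u,\ell\rangle\ne0]$. A change of basis over $\mathbb F_2$ preserves $\Psi$, so in bounding $p$ we may assume that $\ell$ selects the first coordinate. Replacing $e_1$ by $te_1$ lowers $\mathrm{ord}_e(u)$ by one if $\bar u_1\ne0$, and leaves it unchanged otherwise. Thus $\Psi$ changes by $1-wp$, which implies $p\ge1/(2w)$.

Classify the concepts by the reduction of the vector $(\langle e_i,v_f\rangle)_{i\le w}$, with one extra class for the zero vector. Some class $F$ has measure at least $2^{-w}$. If it is the zero class, take $A=\{x\mid u_x\in W\}$. If it belongs to $\ell\ne0$, take $A=\{x\mid u_x\in W,\ \langle\bar u_x,\ell\rangle\ne0\}$. In the latter case no inner product on $F\times A$ vanishes. In both cases $\mu(A)\ge1/(2r)$. □

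Let $H_{n,d}$ be the class on $X=R_n^d\times R_{2n-1}$ with concepts
$$f_{a,b}(x,y)=1\iff y=\langle a,x\rangle+b\qquad(a\in R_n^d,\ b\in R_{2n-1}).$$
Thus $\log|H_{n,d}|=(d+2)n-1$.

**Lemma 5.** *$\mathrm G(H_{n,d})\le(d+2)2^{d+3}$, $\mathrm{Ldim}(H_{n,d})\le d+1$, and $\mathrm{Rdim}(H_{n,d})\le(d+1)(\lceil\log n\rceil+6)$.*

*Proof.* For the first bound, apply Lemma 4 to the vectors $(x,y,1)$ and $(a,1,b)$. For the second, predict 1 exactly when $(x,y,1)$ lies in the span of the earlier positive examples. Each mistake enlarges this span, whose dimension is at most $d+1$.

For the third, draw a random irreducible polynomial $p$ of degree $\ell=\lceil\log n\rceil+6$, and take the $2^{(d+1)\ell}$ hypotheses $y\equiv\langle a,x\rangle+b\pmod p$. There are at least $2^\ell/(2\ell)$ choices for $p$. At most $2n/\ell$ of them divide a given nonzero element of $R_{2n-1}$. So the reduction of the target has expected error at most $1/16$, and Markov's inequality applies. □

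For the lower bound we construct a chain of subgroups of the parameter space such that each query reveals at most the next coset containing the target. Fix $k\ge1$ and put
$$L=\prod_{j=1}^k(t^{2^j}+t),\qquad \Delta=2k+\deg L\le2^{k+2}.$$
An irreducible polynomial of degree $j$ divides $\lfloor k/j\rfloor$ of these factors. Hence every nonzero polynomial of degree at most $k$ divides $L$.

The following is a form of the classical description of Hankel matrices of low rank.

**Lemma 6.** *Let $m\ge2k+1$ and $n\ge k+1$, and let $\lambda:R_{m+n-1}\to\mathbb F_2$ be linear. If the form $(a,x)\mapsto\lambda(ax)$ on $R_m\times R_n$ has rank at most $k$, then $\lambda$ vanishes on $L\cdot R_{m+n-1-\Delta}$.*

*Proof.* Since $\dim R_{k+1}>k$, some nonzero $p\in R_{k+1}$ satisfies $\lambda(px)=0$ for all $x\in R_n$. Put $z_j=\lambda(pt^j)$. The matrix $(z_{i+l})$ with $0\le i<m-k$ and $0\le l<n$ has rank at most $k$.

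Suppose that $z_j\ne0$ for some $j\le m+n-2-2k$, and take the least such $j$. Then $j\ge n$. For $c=0,\dots,k$, the row $i=j-n+1+c$ exists and has its first nonzero entry in column $n-1-c$. These $k+1$ rows are independent, a contradiction.

So $\lambda$ vanishes on $p\cdot R_{m+n-1-2k}$. Since $p$ divides $L$, this space contains $L\cdot R_{m+n-1-\Delta}$. □

Suppose now that $(q+1)\Delta<n$. For $0\le i\le q+1$ put
$$n_i=n-i\Delta,\qquad V_i=L^i\cdot\big(R_{n_i}^d\times R_{n_i+n-1}\big).$$
Then $V_0\supseteq V_1\supseteq\dots\supseteq V_{q+1}$, and $V_0$ is the whole parameter space. For $\varphi:X\to[0,1]$ and $\theta=(a,b)$, let
$$M\varphi(\theta)=\mathrm E_{x\in R_n^d}\big[\varphi(x,\langle a,x\rangle+b)\big]$$
be the mean of $\varphi$ on the hyperplane $\theta$.

**Lemma 7.** *Let $i\le q$ and let $Z$ be a coset of $V_i$. For each $\varphi:X\to[0,1]$ there is a function $M_Z\varphi$ on $Z$ that is constant on cosets of $V_{i+1}$ and satisfies*
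$$\mathrm E_{\theta\in Z}\big[(M\varphi(\theta)-M_Z\varphi(\theta))^2\big]\le2^{-d(k+1)}.$$
*Moreover, $M_Z(1-\varphi)=1-M_Z\varphi$.*

*Proof.* Write the elements of $Z$ as $\theta=(a_0,b_0)+L^i(a,b)$ with $a\in R_{n_i}^d$ and $b\in R_{n_i+n-1}$. On $R_n^d\times R_{n_i+n-1}$ define
$$\psi(x,y)=\varphi\big(x,\langle a_0,x\rangle+b_0+L^iy\big).$$
Its Fourier coefficients $\hat\psi(\xi,\lambda)$ are indexed by pairs of $\mathbb F_2$-linear functionals. Let $T_\lambda a$ be the functional $x\mapsto\lambda(\langle a,x\rangle)$. Then
$$M\varphi(\theta)=\mathrm E_x[\psi(x,\langle a,x\rangle+b)]=\sum_\lambda\hat\psi(T_\lambda a,\lambda)(-1)^{\lambda(b)} .$$

Let $M_Z\varphi$ be the sum over those $\lambda$ whose form on $R_{n_i}\times R_n$ has rank at most $k$. These include $\lambda=0$, which gives the last claim. By Lemma 6 they vanish on $L\cdot R_{n_{i+1}+n-1}$. Therefore neither $T_\lambda a$ nor $\lambda(b)$ changes when $\theta$ is shifted by an element of $V_{i+1}$.

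For each remaining $\lambda$, the map $T_\lambda$ is a direct sum of $d$ maps of rank at least $k+1$. So $T_\lambda a$ takes each value with probability at most $2^{-d(k+1)}$. By orthogonality in $b$ and Parseval's identity, the sum of the remaining terms has mean square at most
$$2^{-d(k+1)}\sum_{\xi,\lambda}\hat\psi(\xi,\lambda)^2\le2^{-d(k+1)}.\qquad\square$$

We place the negative examples on a parallel hyperplane whose offset is highly divisible. Shifts of this kind also occur in the communication lower bound for integer point–line incidence [14]. Here the offset has to remain hidden through many adaptive queries.

**Theorem 2.** *For every fixed $d\ge1$,*
$$\mathrm G(H_{n,d})=O(1),\qquad\mathrm{Ldim}(H_{n,d})=O(1),\qquad\mathrm{Rdim}(H_{n,d})=O(\log n),$$
*whereas $\Omega(n^{d/(d+3)})\le\mathrm{SQ}(H_{n,d})\le O(n)$.*

*Proof.* By Lemma 5 and Theorem 1, only the lower bound remains. Let $q\ge5$ satisfy $64q^{1+3/d}<n$, and let $k\ge1$ be least with $2^{d(k+1)}\ge4q^3$. Then $\Delta\le32q^{3/d}$, and so $(q+1)\Delta<n$.

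Choose $\theta\in V_0$ uniformly, and put $e=(0,L^{q+1})\in V_{q+1}$. The target is $f_\theta$. The distribution is the equal mixture of the uniform distributions on the disjoint hyperplanes $\theta$ and $\theta+e$. A query $\chi$, with $\chi_b=\chi(\cdot,b)$, has the true value
$$\tfrac12\big(M\chi_1(\theta)+M\chi_0(\theta+e)\big).$$

Fix the coins of an algorithm that asks $q$ queries. We answer query number $i+1$ by
$$\tfrac12\big(M_Z\chi_1(\theta)+M_Z\chi_0(\theta)\big),\qquad Z=\theta+V_i .$$
By induction, this query is determined by $\theta+V_i$, and its answer by $\theta+V_{i+1}$. Given $Z$, both $\theta$ and $\theta+e$ are uniform on $Z$. Also $M_Z\chi_0(\theta)=M_Z\chi_0(\theta+e)$. By Lemma 7, the answer has mean square error at most $1/(4q^3)$.

Treat the error of the final hypothesis $h$ as query number $q+1$. Here $\chi_1=1-h$ and $\chi_0=h$, so our answer is exactly $1/2$. By Markov's inequality, all $q+1$ answers are correct to within $1/q$ with probability at least $1-(q+1)/(4q)\ge1/2$. In that event $h$ has error at least $1/2-1/q>1/4$.

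Let the teacher use these answers whenever they are valid and answer exactly otherwise. Averaging over the coins, we find a $\theta$ on which the algorithm fails with probability at least $1/2$. Hence $\mathrm{SQ}(H_{n,d})>q$. □

**Corollary 2.** *$\mathrm{SQ}(C)$ is bounded by no function of $\mathrm G(C)$ and $\mathrm{Ldim}(C)$, and by no polynomial in $\mathrm G(C)$, $\mathrm{Ldim}(C)$ and $\mathrm{Rdim}(C)$. For no $\delta>0$ can the logarithm in Theorem 1 be replaced by its $(1-\delta)$-th power.*

## 5 Learnable Classes without Small Embeddings

We now keep only some of the points on each hyperplane. The resulting classes remain learnable, but they are too numerous to have small embeddings.

Counting arguments for dimension complexity are standard; see [1]. The closest to ours is that of Hatami et al. [16], who used subgraphs of point–line incidence graphs to obtain matrices with large monochromatic rectangles and large sign-rank. To reach the exponent $1-\delta$ we use higher dimensions and sample the points and hyperplanes, in the spirit of [6].

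**Lemma 8.** *Fix an even $r\ge4$, let $n$ be sufficiently large, and put $N=2^n$. There is a set $I\subseteq[N]\times[N]$ with $|I|\ge N^{2-8/r}/8$ such that every nonzero boolean matrix $C$ supported on $I$ has $\mathrm G(C)\le r^22^{r+3}$.*

*Proof.* Put $m=\lceil4n/r\rceil$ and $P=2^m$, so that $N\le P^{r/4}$. Draw $u_1,\dots,u_N,v_1,\dots,v_N$ independently and uniformly from $R_m^r$, and let
$$I=\{(f,x)\mid\langle u_x,v_f\rangle=0\}.$$
For fixed $u$, the inner product is an $\mathbb F_2$-linear map into $R_{2m}$. So the expected density of $I$ is at least $P^{-2}$. With probability at least $P^{-2}/2$, the density is at least $P^{-2}/2\ge N^{-8/r}/8$.

A subspace of $\mathbb K^r$ of dimension $j$ projects injectively onto some $j$ coordinates, so it contains at most $P^j$ elements of $R_m^r$. If $2r$ given samples span at most $r/2$ dimensions, then at least $3r/2$ of them lie in the span of their predecessors. This has probability at most $2^{2r}P^{-3r^2/4}$.

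If $I$ contains a $2r\times2r$ rectangle, then one of its sides spans at most $r/2$ dimensions. The probability of this is at most
$$2N^{2r}\,2^{2r}P^{-3r^2/4}=O(P^{-4}).$$
The probability that some $u_x$ is zero is at most $NP^{-r}\le P^{-3}$. For large $n$ we can therefore fix vectors such that $I$ has the required size, contains no $2r\times2r$ rectangle, and all $u_x$ are nonzero.

Let $C$ be supported on $I$, and fix a product distribution. Lemma 4 gives a rectangle of measure at least $2^{-r}/(2r)$ that is disjoint from $I$ or contained in $I$.

In the first case it is monochromatic. In the second case, one side has fewer than $2r$ elements. Keep the heaviest of them, split the other side according to the value of $C$, and keep the heavier part. This gives a monochromatic rectangle and loses at most a factor $4r$. Now apply Proposition 1. □

Repeated rows affect neither learning nor reducibility, so we may regard these matrices as classes. The next lemma removes the randomness and the error from a reduction by boosting [13].

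**Lemma 9.** *If a $2^n\times2^n$ matrix $C$ reduces to $U$ with advantage $0<\eta<1/2$, then $C$ is the entrywise majority of $T=\lceil n/\eta^2\rceil$ matrices of the form $(h_f(\phi(x)))_{f,x}$ with $h_f\in U$.*

*Proof.* Draw $\phi_1,\dots,\phi_T$ independently, and put $\beta=(1+2\eta)/(1-2\eta)$. For each row $f$, start with weight 1 on every point. In round $j$, choose $h_{f,j}\in U$ minimizing the weighted error of $h_{f,j}\circ\phi_j$, and multiply the weights of the misclassified points by $\beta$.

The weights before round $j$ are independent of $\phi_j$. So the expected total weight grows by a factor of at most $1+(\beta-1)(1/2-\eta)=1+2\eta$ per round.

A point misclassified at least $T/2$ times has final weight at least $\beta^{T/2}$. By Markov's inequality and a union bound over the rows, this occurs somewhere with probability at most
$$4^n(1+2\eta)^T\beta^{-T/2}=4^n(1-4\eta^2)^{T/2}\le4^ne^{-2n}<1.\qquad\square$$

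**Theorem 3.** *Fix $0<\delta<1$ and any sequence $(U_s)$ of classes, where $U_s$ has at most $2^s$ concepts and at most $2^s$ points. For all sufficiently large $n$ there is a class $C$ of at most $2^n$ functions on $\{0,1\}^n$ with the following properties.*

1. *For every $0<\varepsilon<1/2$, the class $C$ is learnable under all distributions with $O_\delta(n/\varepsilon^2)$ statistical queries of tolerance $\Omega_\delta(\varepsilon)$.*
2. *For no $s\le2^{(1-\delta)n}$ does $C$ reduce with advantage $2^{-\delta n/4}$ to the halfspaces in $\mathbb R^s$, or to $U_s$.*

*Proof.* Choose an even $r>16/\delta$ and take $I$ from Lemma 8. By Lemmas 3 and 8, every nonzero matrix supported on $I$ has the first property. We count the matrices that violate the second.

For the class $U_s$ there are at most $2^{2sN}$ matrices of the form $(h_f(\phi(x)))$.

For halfspaces we use Warren's bound in the form of [23]: $m\ge\ell$ real polynomials of degree at most 2 in $\ell$ variables have at most $(O(m/\ell))^\ell$ sign patterns. Here $m=N^2$ and $\ell=(2s+1)N$, so there are $2^{O(snN)}$ such matrices.

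Apply Lemma 9 with $T=O(nN^{\delta/2})$ and sum over all $s\le N^{1-\delta}$. The number of matrices violating the second property is at most
$$2^{O(n^2N^{2-\delta/2})}.$$
Since $|I|\ge N^{2-8/r}/8$ and $8/r<\delta/2$, this is a vanishing fraction of the $2^{|I|}$ matrices supported on $I$. □

Neither side of the separation can be improved much. Every class on $\{0,1\}^n$ embeds into halfspaces of dimension $2^n$.

In the other direction, consider a learner with $q$ queries of constant tolerance and error $1/4$. With its coins fixed and the answers rounded to multiples of the tolerance, it has $2^{O(q)}$ possible hypotheses. Use these as the coordinates of $\phi$. With probability at least $2/3$ some coordinate has error at most $1/4$, and some constant halfspace always has error at most $1/2$. This is a reduction with advantage $1/6$. Hence the classes of Theorem 3 need $q=\Omega(n)$.

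**Corollary 3.** *No sequence $(U_s)$ as in Theorem 3 is complete for distribution-free statistical query learning. That is, there is no polynomial $p$ such that every class $C$ on $\{0,1\}^n$ reduces with advantage $1/p(n,\mathrm{SQ}(C))$ to some $U_s$ with $s\le p(n,\mathrm{SQ}(C))$.*

## 6 Dimensions with Bounded Witnesses

A *$K$-part* of $C$ is a submatrix with at most $K$ rows or at most $K$ columns. A parameter $\dim$ has *bounded witnesses* if for each $d$ there is a $K$ such that every class with $\dim(C)\ge d$ has a $K$-part $C'$ with $\dim(C')\ge d$. The VC dimension, the Littlestone dimension and the SQ-dimension maximized over all distributions have this property.

Sparse graphs show that randomized communication complexity is not determined by small submatrices [15]. The same idea applies here.

**Theorem 4.** *For all $q$ and $K$ there is a class $C$ with $\mathrm{SQ}(C)>q$ such that every $K$-part $C'$ of $C$ has $\mathrm{SQ}(C')\le 2304$.*

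*Proof.* For arbitrarily large $d$ there are $d$-regular bipartite graphs of arbitrarily large girth whose biadjacency matrix has second singular value at most $2\sqrt d$ [21]. Let $C$ be such an $N\times N$ matrix, with girth above $2K$ and $N\ge d^2$.

Take $\nu,\mu$ uniform, $P_1$ uniform on the edges, and $P_0$ uniform on the non-edges. On every rectangle, $P_1$ differs from $\nu\times\mu$ by at most $2/\sqrt d$, by the expander mixing lemma. The distribution $P_0$ differs from it by at most $d/N$. So $\mathrm G(C)\ge\sqrt d/2$, and Lemma 1 gives $\mathrm{SQ}(C)>q$ for large $d$.

Every $K$-part is a forest. To learn it, root each tree and colour all vertices independently and uniformly with 48 colours. Let $h_{i,j}(x)=1$ if the point $x$ has colour $i$ or its parent has colour $j$.

For the target $f$, let $j$ be its colour and $i$ the colour of its parent, or a fixed colour if it has none. Then $h_{i,j}$ accepts all positive points. It accepts each negative point with probability at most $1/24$. So its error is at most $1/8$ with probability at least $2/3$.

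It now suffices to estimate the errors of all $48^2=2304$ hypotheses to within $1/16$ and to output the best. □

**Corollary 4.** *There is no parameter $\dim$ with bounded witnesses such that, on every family of finite classes, $\dim$ is bounded if and only if $\mathrm{SQ}$ is bounded.*

*Proof.* Such a parameter would be less than some $d$ on all classes with $\mathrm{SQ}\le2304$. Let $K$ be the witness size for $d$. The classes of Theorem 4 for this $K$ all have $\dim<d$, but their learning complexity is unbounded. □
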